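# The Overfitting Exponent of a Scale: Sharp Support Thresholds for Independent Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** JSM-reasoning guards against overfitting by admitting only hypotheses that several examples support. We ask how many examples are needed when $n$ random objects are described by independent, finitely scaled attributes, whose number lies between a sufficiently large multiple of $\ln n$ and $\exp(n^{o(1)})$. To every non-trivial scale with a distribution on its values we attach an exponent $\theta\in(0,1)$, given by a finite formula. With minimum support $n^\beta$, almost the whole training set can be learnt by rote if $\beta<\theta$, and cannot if $\beta>\theta$. For nominal, ordinal and other hierarchical scales, and for interordinal scales with equally likely values, more is true: above the threshold, training error and true error agree asymptotically for all rule lists, however long. We also find the exact worst-case exponent for arbitrary scales that are coarsened, possibly using the labels, to classes of probability at least $\alpha$.

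## 1 Introduction

A laboratory takes thousands of readings from each specimen and wants rules that recognise the faulty ones. Rules that fit the specimens already examined are easy to find, since each specimen is identified by its readings. Two precautions against such rules are customary. The readings are rounded to a few levels, and a rule is accepted only if many specimens satisfy it. We want to know when these precautions work.

Ganter and Kuznetsov [6] discuss both in the language of Formal Concept Analysis [7]. The data form a context $(G,M,I)$, obtained by scaling. To coarsen the scales is to pass to a subset $F\subseteq M$. The second precaution leads to the following notions.

**Definition 1.** *A set $G_+\subseteq G$ is **$k$-grounded** if it is a union of extents $P'$ with $P\subseteq M$ and $|P'|\ge k$. If all these $P$ can be taken inside $F$, then $F$ is a **$k$-strong feature set** for $G_+$.*

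For $k=2$ these are the sufficiently grounded sets of the JSM-method [5] and the strong feature sets of [6]. It is suggested there that this requirement should lessen overfitting, and the choice of other thresholds is left aside. Another theme of [6] is that questions about a scaled context should be referred to its individual scales.

We show that, for many independent attributes, the right threshold is a power $n^\theta$ of $n=|G|$, and that $\theta$ can be read off the scales. For any fixed finite family of scales, this is the point at which learning by rote stops (Theorems 1 and 2). For hierarchical scales it is also the point at which all rule lists begin to generalise (Theorem 3). If the learner may coarsen arbitrary scales to classes of probability at least $\alpha\le 1/2$, the exact worst-case threshold for generalisation has the exponent

$$\theta_\alpha=\frac{\alpha\ln\alpha}{\alpha\ln\alpha+(1-\alpha)\ln(1-\alpha)}$$

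(Theorem 5). The upper bounds allow $\exp(n^{o(1)})$ scale attributes and any number of rules.

The usual generalisation bounds for unions of boxes and for rule lists grow with the number of rules [8,12]. Rudin, Letham and Madigan [14] use minimum support in stability bounds for particular algorithms. The closest earlier work is that of Lovett, Wu and Zhang [11], who settled a conjecture from [9]. They show that a decision list of width $w$ on uniform Boolean inputs is $\varepsilon$-approximated by $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ of its rules. From them we take the idea of discarding rules that are rarely reached. Our question requires the exact constant in such an exponent, for many-valued scales, together with control of the discarded rules on the training sample. In fixed dimension, bounds on unions of nearly covered boxes are known as Solyanik estimates [10]. Ours do not depend on the dimension.

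## 2 The Exponent of a Scale

By a **scale** we mean a finite formal context $\mathbb S$ together with a probability measure $\mu$ on its set $V$ of objects, the *values*. Every value has positive probability. The extents are the intersections of attribute extents, including $V$. We disregard the empty extent. The scale is *non-trivial* if it has an extent other than $V$.

Let $d$ independent many-valued attributes have the scales $\mathbb S_1,\dots,\mathbb S_d$. The possible descriptions form the set $\Omega=V_1\times\dots\times V_d$, with the product measure, again written $\mu$. With the disjoint union $M$ of all scale attributes, $\Omega$ is itself a scale, the *semiproduct*. Its extents are the products of extents of the $\mathbb S_j$. We call them **boxes**, and their factors *sides*.

A **list** is a finite sequence $L=(C_1,\dots,C_\ell)$ of extents. It is *complete* if $C_\ell$ is the whole set. Its **pieces** are the sets $A_i=C_i\setminus(C_1\cup\dots\cup C_{i-1})$. We always write $a_i=\mu(A_i)$ and $c_i=\mu(C_i)$, and put

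$$H(L)=\sum_i a_i\ln\frac1{a_i},\qquad W(L)=\sum_i a_i\ln\frac1{c_i}.$$

Terms with $a_i=0$ are omitted. Thus $H$ measures how finely the list distinguishes values, and $W$ how specific its members are.

**Definition 2.** *The **exponent** of a non-trivial scale is*

$$\theta(\mathbb S)=\max\Big\{1-\frac{W(L)}{H(L)}\ \Big|\ L\text{ a complete list},\ H(L)>0\Big\}.$$

*A trivial scale has exponent $0$.*

Up to members with empty pieces there are finitely many lists, so the maximum exists. It is less than $1$, because $H>0$ forces $C_1\ne V$ and hence $W>0$. It is positive, as any list $(E,V)$ with $E\neq V$ shows. Removing scale attributes cannot increase the exponent.

**Example.** Take the ordinal scale on three equally likely values, with extents $\{1\}$, $\{1,2\}$ and $V$. The lists $(\{1\},V)$, $(\{1,2\},V)$ and $(\{1\},\{1,2\},V)$ give $0.425$, $0.575$ and $0.544$. So the exponent is $\theta_{1/3}\approx0.575$.

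For the nominal scale on $m$ equally likely values, a complete list with $xm$ distinct singletons has
$$\frac{H-W}{W}=\frac{-(1-x)\ln(1-x)}{x\ln m}.$$
By concavity this is largest at $x=1/m$, and the exponent is $1-\theta_{1/m}$. With Corollary 1 below we obtain these values.

| equally likely values | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| nominal | 0.500 | 0.425 | 0.384 | 0.292 | 0.178 |
| ordinal, interordinal | 0.500 | 0.575 | 0.616 | 0.708 | 0.822 |

In general long lists are needed. Take an ordinal scale with $m$ values of probability $1/(2m)$, followed by one of probability $1/2$. Every list $(E,V)$ gives at most $1/2$. The full chain has bounded $W$ and unbounded $H$, so the exponent tends to $1$ as $m$ grows.

**Proposition 1.** *The exponent of a semiproduct is the largest exponent of its factors.*

*Proof.* Every list of a factor yields a list of boxes with the same $H$ and $W$. For the converse, let $\theta=\max_j\theta(\mathbb S_j)$ and let $L$ be a complete list of boxes.

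We use the subadditivity of entropy [2, Theorem 4.10]. For the indicator function of a set $A\subseteq\Omega$, and with $\varphi(t)=t\ln(1/t)$, it says that

$$\varphi(\mu(A))\le\sum_j\mathbb E\,\varphi(\mu_j(A)).$$

Here $\mu_j(A)$ is the probability of $A$ given all coordinates but the $j$-th.

Fixing those coordinates defines a line. The boxes that meet the line induce a complete list $L_j$ of $\mathbb S_j$, whose pieces are the sections of the $A_i$. Summing the inequality over the pieces gives $H(L)\le\sum_j\mathbb E\,H(L_j)$. Since $\ln c_i$ is a sum over the sides of $C_i$, we also have $W(L)=\sum_j\mathbb E\,W(L_j)$. Now $W(L_j)\ge(1-\theta)H(L_j)$ on every line, and so $W(L)\ge(1-\theta)H(L)$. ∎

## 3 Learning by Rote

The training set $G$ consists of $n$ independently drawn objects. Each has a description in $\Omega$, distributed according to $\mu$, and a label $+$ or $-$. The law of the label given the description is arbitrary. The scales, their number and this law may depend on $n$, unless they are said to be fixed. "With high probability" means with probability tending to $1$ as $n\to\infty$. Throughout,

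$$k=n^\beta\quad\text{for a fixed }\beta\in(0,1).$$

The **support** of a box is the number of training objects in it. For the box defined by $P\subseteq M$ this is $|P'|$.

A **rule list** [13] is a complete list of boxes, each carrying a label. It gives an object the label of the first box containing it. It is **$k$-supported** if every box has support at least $k$. Note that nothing is required of the pieces. The JSM-hypotheses for $G_+$, labelled $+$ and followed by $\Omega$ labelled $-$, are a special case. The **gap** of a rule list is the absolute difference between its error rate on $G$ and its true error probability.

**Theorem 1.** *For every fixed non-trivial scale $\mathbb S$ there is a constant $K$ with the following property. Suppose that at least $K\ln n$ of the independent attributes have the scale $\mathbb S$, and that $\beta<\theta(\mathbb S)$. Then with high probability there are a set $T\subseteq G$ of size $(1-o(1))n$ and boxes $C_g$, $g\in T$, such that*

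1. *each $C_g$ has support at least $k$,*
2. *$g$ is the only member of $T$ in $C_g$,*
3. *$\mu(\bigcup_{g\in T}C_g)=o(1)$.*

*Consequently every subset of $G$ differs in only $o(n)$ objects from a $k$-grounded set. Moreover, some $k$-supported rule list has training error $o(1)$ and true error at least $1/2-o(1)$.*

*Proof.* Take a list attaining $\theta=\theta(\mathbb S)$ and delete the members with empty pieces. Call the result $(E_1,\dots,E_\ell)$, with parameters $a_i$, $H$ and $W=(1-\theta)H$. Let $\iota(v)$ be the index of the piece containing $v$.

Choose $0<\eta<1$ with $(1+\eta)(1-\theta)<1-\beta$. We use only $m=\lfloor(1+\eta)\ln n/H\rfloor$ attributes with scale $\mathbb S$, so $K=2/H$ suffices. The *pattern* of a description $x$ is $(\iota(x_1),\dots,\iota(x_m))$. Let $C(x)$ be the box with sides $E_{\iota(x_j)}$ for $j\le m$, unrestricted elsewhere.

Call $x$ *typical* if every index $i$ occurs in its pattern between $a_im-m^{2/3}$ and $a_im+m^{2/3}$ times. By Chebyshev's inequality this has probability $1-o(1)$. The pattern of a typical $x$ has probability $e^{-mH+o(m)}=n^{-1-\eta+o(1)}$, while

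$$\mu(C(x))=e^{-mW+o(m)}=n^{-(1+\eta)(1-\theta)+o(1)}.$$

Let $x$ and $y\in C(x)$ both be typical. Then $\iota(y_j)\le\iota(x_j)$ for all $j\le m$, and the sums of the two patterns differ by $O(m^{2/3})$. So the patterns differ in $O(m^{2/3})$ places, which leaves $e^{o(m)}$ possible patterns for $y$. Hence

$$\mu\{y\in C(x)\mid y\text{ typical}\}\le n^{-1-\eta+o(1)}.\tag{1}$$

For $g\in G$ with description $x$ put $C_g=C(x)$. Let $T$ consist of the typical $g$ for which $C_g$ has support at least $k$ and contains no other typical training object. Given a typical $g$, the expected support exceeds $k$ by a positive power of $n$. By Chebyshev's inequality and (1), each object therefore belongs to $T$ with probability $1-o(1)$. Markov's inequality gives the size of $T$. Property 3 follows by summing (1) over $T$ and adding the probability of the atypical descriptions.

For $X\subseteq G$, the training objects in $\bigcup_{g\in X\cap T}C_g$ form a $k$-grounded set that agrees with $X$ on $T$. For the last claim, list the $C_g$ with the labels of their objects, and give the final box $\Omega$ a label whose probability is at most $1/2$. ∎

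In particular, under these assumptions no constant support threshold excludes learning by rote.

## 4 Above the Threshold

From now on we assume $\ln|M|\le n^{o(1)}$.

A set $F\subseteq M$ divides each $V_j$ into *classes* of values having the same attributes from $F$. We call $F$ **$\alpha$-coarse** if all classes have probability at least $\alpha$. An **$F$-box** is a box defined by a subset of $F$, and a rule list *over* $F$ consists of $F$-boxes.

The next proposition reduces generalisation to a question about lists that does not involve the sample. The selection of boxes in its proof is the one familiar from covering lemmas [4].

**Proposition 2.** *Fix $\alpha>0$ and $0<\eta<\beta$. Put $\sigma=n^{\eta-\beta}$ and $\tau=k/(2n)$. Let $\mathcal F$ be a family of $\alpha$-coarse sets, not depending on the sample. Suppose that every complete list of $F$-boxes, $F\in\mathcal F$, with all $c_i\ge\tau$ satisfies*

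$$\sum_{i:\ a_i\le\sigma c_i}a_i\le\lambda .$$

*Then with high probability all $k$-supported rule lists over members of $\mathcal F$ have gap at most $\lambda+2n^{-\eta/3}$, and together they produce at most $2^{(\lambda+o(1))n}$ labellings of $G$.*

*Proof. Supported boxes are large.* Let $w=\ln(1/\tau)/\alpha$. A proper side of an $F$-box has probability at most $1-\alpha$. It is defined by at most $1/\alpha$ attributes, since there are at most $1/\alpha$ classes. So an $F$-box of measure at least $\tau$ has at most $w$ proper sides. An $F$-box of measure below $\tau$ lies in one that also has measure below $\tau$ and has at most $w+1$ proper sides.

Over all $F\in\mathcal F$, the number of boxes with at most $w+1$ proper sides is at most
$$(|M|+1)^{(w+1)/\alpha}\le\exp(n^{o(1)}).$$
By Chernoff's bound, a fixed box of measure below $\tau$ has support at least $k$ with probability at most $e^{-k/6}$. With high probability, then, every $F$-box of support at least $k$ has measure at least $\tau$.

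*The skeleton of a list.* Take a rule list over $F$ whose boxes have measure at least $\tau$. Go through it in order, and keep a box $C$ if $\mu(C\setminus U)>\sigma\mu(C)$, where $U$ is the union of the boxes kept so far. Let $K_1,\dots,K_t$ be the kept boxes, and put $U_p=K_1\cup\dots\cup K_p$. The first box is always kept, and
$$t\le1/(\sigma\tau)=2n^{1-\eta}.$$

Let $J$ be the set of coordinates in which some kept box has a proper side. Let $\mathcal B_p$ consist of all $F$-boxes $B$ that are unrestricted outside $J$ and satisfy $\mu(B)\ge\tau$ and $\mu(B\setminus U_p)\le\sigma\mu(B)$. Put

$$D=\bigcup_{p=1}^t\ \bigcup_{B\in\mathcal B_p}(B\setminus U_p).$$

The *skeleton* consists of the kept rules and the set $D$. It has three properties.

(a) *Outside $D$, the kept rules classify as the original list does.* Suppose the first box $C$ containing $x$ was discarded, after $p$ boxes had been kept. Then $x\in C\setminus U_p$. Remove the restrictions of $C$ outside $J$, obtaining $B\supseteq C$. Since $U_p$ depends only on the coordinates in $J$, independence gives
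$$\frac{\mu(B\setminus U_p)}{\mu(B)}=\frac{\mu(C\setminus U_p)}{\mu(C)}\le\sigma.$$
So $B\in\mathcal B_p$ and $x\in D$.

(b) *$\mu(D)\le\lambda$.* Consider the complete list $K_1,\mathcal B_1,K_2,\mathcal B_2,\dots,K_t,\mathcal B_t,\Omega$, with each $\mathcal B_p$ in any order. Every point of $D$ lies in the piece of a member of some $\mathcal B_p$. All these pieces satisfy $a_i\le\sigma c_i$.

(c) *There are at most $\exp(n^{1-\eta+o(1)})$ skeletons, over all $F\in\mathcal F$.* Each kept rule can be chosen in $\exp(n^{o(1)})$ ways. Given these rules, $D$ depends only on the extents that $F$ induces on the at most $tw$ scales in $J$. Each such scale has at most $2^{1/\alpha}$ extents. So $D$ is determined by at most $tw2^{1/\alpha}$ further elements of $M$.

*Sampling.* For each skeleton consider two events: "the object lies in $D$", and "the object lies outside $D$ and the kept rules misclassify it". By (c) and Hoeffding's inequality, with high probability all these events have frequencies within $n^{-\eta/3}$ of their probabilities. By (a), the error event of the original list contains the second event and is contained in the union of the two. With (b) this bounds the gap. Finally, a skeleton determines the output on all but at most $(\lambda+n^{-\eta/3})n$ training objects, which bounds the number of labellings. ∎

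The exponent in Theorem 1 is now seen to be best possible for every scale.

**Theorem 2.** *Let the independent attributes have scales from a fixed finite family, with exponents at most $\theta$. Let $\ln d\le n^{o(1)}$ and $\beta>\theta$, and put*

$$\kappa=\frac{\theta(1-\beta)}{(1-\theta)\beta}<1.$$

*Then with high probability there are at most $2^{(\kappa+o(1))n}$ $k$-grounded sets. In particular, a set $T$ with properties 1 and 2 of Theorem 1 has at most $(\kappa+o(1))n$ elements. Moreover, for some $c>0$, all but an exponentially small fraction of the subsets of $G$ differ in at least $cn$ objects from every $k$-grounded set.*

*Proof.* The set $M$ is $\alpha$-coarse for a fixed $\alpha$, so we may use $\mathcal F=\{M\}$. By Proposition 1, a complete list of boxes with all $c_i\ge\tau$ satisfies

$$\sum_i a_i\ln\frac{c_i}{a_i}=H-W\le\frac{\theta}{1-\theta}W\le\frac{\theta}{1-\theta}\ln\frac1\tau .$$

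The terms on the left are nonnegative. Hence Proposition 2 applies with

$$\lambda=\frac{\theta\ln(1/\tau)}{(1-\theta)\ln(1/\sigma)}=\frac{\theta(1-\beta)}{(1-\theta)(\beta-\eta)}+o(1).$$

Every $k$-grounded set is the positive class of a $k$-supported rule list, and $\eta>0$ is arbitrary. This proves the first claim.

A set $T$ as described yields $2^{|T|}$ different $k$-grounded sets. For the last claim, choose $c$ so small that fewer than $2^{(1-\kappa)n/2}$ sets lie within distance $cn$ of a given one. ∎

To make the gap vanish we need more than an average. We shall prove inequalities of the form

$$\sum_i\Big(\frac{a_i}{c_i}\Big)^{r}c_i^{\,s}\le1,\qquad r=1-q,\quad s=1+\rho q.\tag{2}$$

**Proposition 3.** *Fix $\alpha>0$, $0<q<1$ and $0<\rho<\beta/(1-\beta)$. Let $\mathcal F$ be a family of $\alpha$-coarse sets, not depending on the sample, such that (2) holds for all lists of $F$-boxes, $F\in\mathcal F$. Then there is $c>0$ such that, with high probability, all $k$-supported rule lists over members of $\mathcal F$ have gap at most $n^{-c}$.*

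*Proof.* If $a_i\le\sigma c_i$ and $c_i\ge\tau$, then $a_i\le(\sigma\tau^{-\rho})^q(a_i/c_i)^rc_i^s$. So Proposition 2 applies with
$$\lambda=(\sigma\tau^{-\rho})^q=\big(2^\rho n^{\eta-\beta+\rho(1-\beta)}\big)^q.$$
Choose $0<\eta<\beta-\rho(1-\beta)$. ∎

Both proofs of (2) use the following fact. For $0<r<1$ and a function $f\ge0$ on a finite probability space,

$$\int_0^\infty\Pr(f>z)^r\,dz\ \ge\ \big(\mathbb E f^{1/r}\big)^r.\tag{3}$$

This is the triangle inequality in $L^{1/r}$, applied to $f=\int_0^\infty\mathbf 1_{\{f>z\}}\,dz$.

## 5 Hierarchical Scales

A scale is **hierarchical** if any two extents are nested or disjoint. Nominal, ordinal, biordinal and dichotomic scales are hierarchical, and so are taxonomies. The distribution of the values is arbitrary.

**Theorem 3.** *Let the independent attributes have scales from a fixed finite family of hierarchical scales, with exponents at most $\theta$. Let $\ln d\le n^{o(1)}$ and $\beta>\theta$. Then there is $c>0$ such that, with high probability, every $k$-supported rule list has gap at most $n^{-c}$.*

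*Proof. A single scale.* Choose $\rho$ with $\theta/(1-\theta)<\rho<\beta/(1-\beta)$. For a complete list of one scale, the left side of (2) equals $1$ at $q=0$. Its derivative there is $H-W-\rho W$, which is negative if $H>0$. If $H=0$, the left side is constantly $1$. Only finitely many lists matter, and completing a list does not decrease the sum. So we can fix $q\in(0,1)$ such that (2) holds for all lists of each scale in the family. By Proposition 3 it remains to extend (2) to boxes.

*Weights.* For an extent $E$ of one scale, let $\Phi(E)$ be the largest value of $\sum_i a_i^rc_i^{s-r}$ over lists of extents contained in $E$. Put

$$\pi(E)=\Phi(E)-\sum_{E^*}\Phi(E^*),$$

where $E^*$ runs over the maximal proper subextents of $E$. These are disjoint, so their best lists can be concatenated. Hence $\pi(E)\ge0$. By induction $\sum_{R\subseteq E}\pi(R)=\Phi(E)$, and the total weight is $\Phi(V)\le1$.

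For a box $R$, let $\pi(R)$ be the product of the weights of its sides. For a subset $A$ of a box $C$, let $\Pi(A,C)$ be the total weight of the boxes $R\subseteq C$ that meet $A$. We claim that

$$\Pi(A,C)\ge\mu(A)^r\mu(C)^{s-r}.\tag{4}$$

Let first $d=1$ and $A\neq\emptyset$. Let $E_1,\dots,E_p$ be the maximal extents inside $C\setminus A$. They are disjoint, and $\Pi(A,C)=\Phi(C)-\sum_l\Phi(E_l)$. Concatenate the best lists of the $E_l$ and append $C$. The last piece contains $A$, which gives (4).

For $d>1$ write $C=E\times B$, where $E$ is the first side. Let $A_v\subseteq B$ be the section of $A$ at $v\in V_1$, and put $f(v)=\mu(A_v)^r$. Using the induction hypothesis, the case $d=1$, and (3), we get

$$\begin{aligned}
\Pi(A,C)&\ge\sum_{R_1\subseteq E}\pi(R_1)\max_{v\in R_1}\Pi(A_v,B)\ \ge\ \mu(B)^{s-r}\sum_{R_1\subseteq E}\pi(R_1)\max_{v\in R_1}f(v)\\
&=\mu(B)^{s-r}\int_0^\infty\Pi(\{f>z\},E)\,dz\\
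&\ge\mu(C)^{s-r}\int_0^\infty\mu(f>z)^r\,dz\ \ge\ \mu(C)^{s-r}\mu(A)^r .
\end{aligned}$$

*Counting.* A box $R\subseteq C_i$ misses all later pieces. So it contributes to $\Pi(A_i,C_i)$ for at most one $i$. (For subcubes this is the observation behind the encoding argument of [11].) Therefore $\sum_i\Pi(A_i,C_i)\le1$, and (4) gives (2). ∎

## 6 Scale Coarsening

When extents overlap, as they do in interordinal scales, the construction of the weights breaks down. We use linear algebra instead. The following inequality allows arbitrary subsets as sides, and so applies to all scales at once.

**Theorem 4.** *Let $0<r<1<s$ and $0<\alpha\le1/2$ satisfy*

$$\alpha^r+(1-\alpha)^s\le1.$$

*Let $\Omega$ be a product of finitely many finite probability spaces, in each of which every point has probability at least $\alpha$. Then every sequence of nonempty product sets $C_1,\dots,C_\ell\subseteq\Omega$ satisfies $\sum_i(a_i/c_i)^rc_i^s\le1$.*

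The condition on $r$ and $s$ is necessary, as a set of probability $1-\alpha$ followed by $\Omega$ shows. The proof combines two known devices with a weighting of degrees. One is the monomial basis of a finite point set [3]. The other is a triangular system of polynomials, as in [1].

*Proof. An inequality in one variable.* Put $\psi(u)=1-(1-u)^s$. For $0<u<1$ the quotient

$$\frac{\psi(u)}{u\psi'(u)}=\int_0^1\Big(\frac{1-tu}{1-u}\Big)^{s-1}dt$$

increases with $u$. So $\ln\psi(e^z)-rz$ is concave for $z\le0$. It is nonnegative at $z=\ln\alpha$ and at $z=0$. Hence

$$\psi(u)\ge u^r\qquad(\alpha\le u\le1).\tag{5}$$

*Passing to a grid.* We may assume that all probabilities are rational. Indeed, a slight increase of $s$ permits a slight decrease of $\alpha$, and the general case then follows by taking limits.

Let $N$ be a common denominator, and replace each point of probability $p$ by a *block* of $pN$ points. Now $\Omega=\{1,\dots,N\}^d$ with the uniform measure, and every block has at least $\alpha N$ elements. All $C_i$ and $A_i$ are *saturated*, that is, unions of products of blocks.

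*Monomials.* For $A\subseteq\{1,\dots,N\}^d$, let $A^{(t)}$ be the set of $y\in\{1,\dots,N\}^{d-1}$ such that $(v,y)\in A$ for at least $t$ values $v$. Define a set of exponent vectors recursively by

$$\mathcal E(A)=\{(t-1,e)\mid t\ge1,\ e\in\mathcal E(A^{(t)})\}.$$

For $d=0$ let $\mathcal E(A)=A$, which is either empty or consists of the empty tuple.

The monomials $x^e$, $e\in\mathcal E(A)$, are linearly independent as functions on $A$. To see this, suppose a nontrivial combination $\sum_t x_1^{t-1}p_t(y)$ vanishes on $A$, and take the largest $t$ with $p_t\ne0$. For $y\in A^{(t)}$ we obtain a polynomial in $x_1$ of degree below $t$ with at least $t$ roots. So $p_t$ vanishes on $A^{(t)}$, contrary to the induction hypothesis.

*Weights.* For integers $0\le b<m$ put
$$\omega_m(b)=\Big(1-\frac bm\Big)^s-\Big(1-\frac{b+1}m\Big)^s.$$
These numbers are positive and decrease with $b$, and the first $b$ of them add up to $\psi(b/m)$. Let $A$ be a saturated subset of a product set $C$ whose sides have $m_1,\dots,m_d$ elements. Then $e_j<m_j$ for all $e\in\mathcal E(A)$. We claim that

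$$\sum_{e\in\mathcal E(A)}\ \prod_j\omega_{m_j}(e_j)\ \ge\ \Big(\frac{|A|}{|C|}\Big)^r.\tag{6}$$

This is clear for $d=0$. Otherwise let $B$ be the product of the last $d-1$ sides, and put $f(t)=(|A^{(t)}|/|B|)^r$ for $1\le t\le m_1$. The sets $A^{(t)}$ are saturated. By induction, the left side of (6) is at least $\sum_t\omega_{m_1}(t-1)f(t)$.

Since $f$ is nonincreasing, for $z\ge0$ the set $\{f>z\}$ has the form $\{1,\dots,b(z)\}$. If $b(z)>0$, then $A^{(b(z))}\ne A^{(b(z)+1)}$, so some line in the first direction contains exactly $b(z)$ points of $A$. Saturation gives $b(z)\ge\alpha N\ge\alpha m_1$. By (5) and (3),

$$\begin{aligned}
\sum_t\omega_{m_1}(t-1)f(t)&=\int_0^\infty\psi\Big(\frac{b(z)}{m_1}\Big)dz\ \ge\ \int_0^\infty\Big(\frac{b(z)}{m_1}\Big)^rdz\\
&\ge\Big(\frac1{m_1}\sum_t\frac{|A^{(t)}|}{|B|}\Big)^r=\Big(\frac{|A|}{|C|}\Big)^r.
\end{aligned}$$

This proves (6).

*The triangular system.* Let $C_{ij}$ be the $j$-th side of $C_i$, and $m_{ij}$ its size. For $e\in\mathcal E(A_i)$ put

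$$Q_{i,e}(x)=x^e\prod_j\ \prod_{v\in\{1,\dots,N\}\setminus C_{ij}}(x_j-v).$$

The double product vanishes on $\Omega\setminus C_i$ and nowhere on $C_i$.

These polynomials are linearly independent. Given a vanishing combination, take the largest $i$ that occurs in it and restrict to $A_i$. All polynomials with smaller index vanish there. What remains contradicts the independence of the monomials on $A_i$.

The degree of $Q_{i,e}$ in $x_j$ is $e_j+N-m_{ij}<N$. The coefficient matrix has full row rank, so it has a nonzero maximal minor. A nonzero term of this minor assigns to the pairs $(i,e)$ distinct vectors $b\in\{0,\dots,N-1\}^d$ such that $x^b$ occurs in $Q_{i,e}$. In particular $b_j\le e_j+N-m_{ij}$. Since $\omega_N$ decreases,

$$1=\sum_b\prod_j\omega_N(b_j)\ \ge\ \sum_i\sum_{e\in\mathcal E(A_i)}\prod_j\omega_N(e_j+N-m_{ij}).$$

Now $\omega_N(b+N-m)=(m/N)^s\,\omega_m(b)$ and $\prod_j(m_{ij}/N)=c_i$. By (6), the right side is at least $\sum_ic_i^s(a_i/c_i)^r$. ∎

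In the next theorem the original scales may be arbitrarily fine and may change with $n$. The coarsening may be chosen after the labels have been seen, as it is in the procedure of [6].

**Theorem 5.** *Fix $0<\alpha\le1/2$ and $\beta>\theta_\alpha$. Let the attributes be independent, with arbitrary finite scales and $\ln|M|\le n^{o(1)}$. Then there is $c=c(\alpha,\beta)>0$ such that, with high probability, the following hold for all $\alpha$-coarse $F\subseteq M$ simultaneously.*

1. *Every $k$-supported rule list over $F$ has gap at most $n^{-c}$.*
2. *If $F$ is a $k$-strong feature set for the set $G_+$ of positive examples, then every family of hypotheses witnessing this has true error at most $n^{-c}$.*

*In the first assertion, $\theta_\alpha$ cannot be replaced by a smaller number.*

*Proof.* Choose $\rho$ with
$$\frac{\alpha\ln\alpha}{(1-\alpha)\ln(1-\alpha)}=\frac{\theta_\alpha}{1-\theta_\alpha}<\rho<\frac{\beta}{1-\beta}.$$
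The function $\alpha^{1-q}+(1-\alpha)^{1+\rho q}$ has value $1$ and negative derivative at $q=0$. Fix $q\in(0,1)$ for which it is at most $1$. Theorem 4, applied with the classes of $F$ as points, gives (2) for every $\alpha$-coarse $F$. Proposition 3 yields the first assertion. The second is the special case of training error zero.

For sharpness, take a scale whose values have probability at least $\alpha$ and which has an extent $E$ of probability $1-\alpha$. The list $(E,V)$ shows that its exponent is at least $\theta_\alpha$. If $\beta<\theta_\alpha$ and there are $\lceil K\ln n\rceil$ such attributes, Theorem 1 gives a gap of at least $1/2-o(1)$. ∎

Coarseness can be checked on the data. If every class of $F$ contains at least $\alpha n$ training objects, then each scale has at most $1/\alpha$ classes. Each class is then specified by the presence or absence of at most $1/\alpha$ attributes. By Hoeffding's inequality, with high probability all such $F$ are $\alpha'$-coarse, for any fixed $\alpha'<\alpha$. Since $\theta_\alpha$ is continuous in $\alpha$, Theorem 5 covers them as well.

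**Corollary 1.** *The ordinal, interordinal and contranominal scales on $m\ge2$ equally likely values all have the exponent*

$$\theta_{1/m}=\frac{\ln m}{m\ln m-(m-1)\ln(m-1)}.$$

*Suppose $d$ independent attributes have one such fixed scale, with $d/\ln n\to\infty$ and $\ln d\le n^{o(1)}$. Then with high probability the largest gap of a $k$-supported rule list is at least $1/2-o(1)$ if $\beta<\theta_{1/m}$, and is $o(1)$ if $\beta>\theta_{1/m}$.*

*Proof.* Each of these scales has an extent omitting exactly one value, so its exponent is at least $\theta_{1/m}$. Theorems 1 and 5 give the two assertions about the gap. If the exponent were larger, they would contradict each other for $\beta$ in between. ∎

As $m$ grows, $1-\theta_{1/m}$ is asymptotic to $1/\ln m$. So no fixed $\beta<1$ protects all ordinal scales, while for each $\beta>1/2$ the condition $\theta_{1/m}<\beta$ says how many equally likely levels are safe.

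## 7 Conclusion

For many independent attributes, the support at which groundedness ceases to be attainable for nearly arbitrary labels is a power of the sample size. Its exponent is a finite expression in the extents of a single scale. For hierarchical scales, for interordinal scales with equally likely values, and in the worst case over all $\alpha$-coarse feature sets, we also obtained the exact exponent above which every rule list generalises.

The results are asymptotic and do not treat $\beta=\theta$. Below the threshold they show that some admissible rule list overfits, not that every learner does. They assume independence, although a group of dependent attributes may be treated as a single scale.

For a general fixed scale whose least likely value has probability $\alpha$, rote learning stops at $\theta(\mathbb S)$, but we have shown that the gap vanishes only above $\theta_\alpha$. Whether Theorem 3 holds for all scales remains open.
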